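\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{url}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{probl}{Problem}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\MUL}{MUL}
\DeclareMathOperator{\OPT}{OPT}

\title{Parental parsimony on binary, semi-simplex, tree-child phylogenetic
networks has no 2-approximation unless $\mathrm{P}=\mathrm{NP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parental parsimony score problem (PPS) asks for the fewest state changes
that explain a character on a phylogenetic network when lineages may pass
through both parents of a reticulation. The main theorem of Frohn
(arXiv:2606.26919) asserts a polynomial-time 2-approximation for the PPS on
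binary, semi-simplex, tree-child networks. We do not give a simpler proof of
this assertion, because it turns out to be equivalent to
$\mathrm{P}=\mathrm{NP}$. Two short reductions show that the PPS on these
networks admits exactly the same constant approximation factors as Minimum
2SAT-Deletion, for which every factor below $8\sqrt5-15\approx2.888$ is NP-hard.
The lower bound holds for binary characters and for softwired parsimony, too. In
place of the factor two we prove a randomized $O(\sqrt{\log n})$-approximation
for the whole class and arbitrary characters on $n$ taxa, and a deterministic
$(4L+1)$-approximation if at most $L$ parents of reticulations occur
consecutively on a directed path.
\end{abstract}

\section{Introduction}\label{sec:intro}
Maximum parsimony judges an evolutionary history by the number of changes it
needs to explain the observed data. Let $\Gamma$ be a set of $n\geq3$
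\emph{taxa}, let $S_p=\{0,\dots,p\}$ with $p\geq1$ be a set of \emph{states} and
let $C:\Gamma\to S_p$ be a \emph{character}, called \emph{binary} if $p=1$. For
a rooted tree $T$ with leaf set $\Gamma$, an \emph{extension} of $C$ is a map
$C':V(T)\to S_p$ that agrees with $C$ on the leaves. An edge whose ends have
different states is a \emph{change}, and $\score(T,C')$ is the number of
changes. For a fixed tree, the algorithms of Fitch~\cite{fitch} and
Sankoff~\cite{sankoff} minimize this number in polynomial time.

A phylogenetic network represents many trees at once. In the \emph{softwired
parsimony score problem} (SPS) we look for the best tree obtained by retaining
one parent of each reticulation. In the \emph{parental parsimony score problem}
(PPS) of van Iersel, Jones and Scornavacca~\cite{ijs}, different taxa below a
reticulation may descend from different parents. This accounts for
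allopolyploidy and incomplete lineage sorting.

Jin et al.~\cite{jin} proved that the SPS is APX-hard on non-binary networks.
Fischer et al.~\cite{fischer} proved that it is NP-hard to approximate within
$n^{1-\varepsilon}$ on tree-child networks and within $n^{1/3-\varepsilon}$ on
binary networks. For networks that are both binary and tree-child they obtained
NP-hardness and left approximability open. The PPS is NP-hard on these networks
even if they are semi-simplex~\cite{ijs}. Frohn and Kelk~\cite{fk} proposed a
2-approximation for the SPS on binary, tree-child networks. Building on it,
Frohn~\cite[Theorem~2]{frohn} states the following.
\begin{quote}
$(\ast)$\quad The PPS on binary, semi-simplex, tree-child networks and arbitrary
characters can be approximated within a factor of two in polynomial time.
\end{quote}

The starting point of this article was the search for a simpler proof
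of~$(\ast)$. We show instead that $(\ast)$ holds if and only if
$\mathrm{P}=\mathrm{NP}$, and that the guarantee stated in~\cite{fk} also implies
$\mathrm{P}=\mathrm{NP}$. The reason is that a reticulation above a leaf in
state $s$ expresses the clause ``one of my two parents has state $s$'', while a
long path can supply one truth value to any number of such clauses at constant
cost. The only external result we need for this conclusion is a hardness theorem
of Chleb\'ik and Chleb\'ikov\'a~\cite{cc}.

The closest earlier construction is the reduction from 3-SAT
in~\cite{fischer}. From there we take the ideas of encoding clauses by
reticulations and of repeating gadgets until the fixed costs are negligible.
Working with occurrences of literals and their conflicts goes back to
Karp~\cite{karp}. Our reduction in the other direction is a clausal relative of
the integer programs in~\cite{fischer,frohn}.

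Section~\ref{sec:prelim} fixes notation and restates the PPS as a labelling
problem. Section~\ref{sec:review} recalls the propagation rules behind $(\ast)$
and gives a small network on which they miss the factor two.
Section~\ref{sec:main} contains both reductions and our main theorems.
Section~\ref{sec:chains} recovers a constant factor under an additional
topological restriction, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
A \emph{binary phylogenetic network} $N$ of $\Gamma$ is a directed acyclic graph
with a unique root, of out-degree two, in which every other vertex is a
\emph{tree vertex} (in-degree one, out-degree two), a \emph{reticulation}
(in-degree two, out-degree one) or a \emph{leaf} (in-degree one, out-degree
zero). The leaves are identified with $\Gamma$. The network is \emph{tree-child}
if each non-leaf vertex has a child that is not a reticulation. It is
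\emph{semi-simplex} if no directed path contains two reticulations, and
\emph{simplex} if the child of each reticulation is a leaf. Simplex networks are
semi-simplex. We write $N[v]$ for the subgraph induced by $v$ and its
descendants.

The directed paths of $N$ that start at the root form a tree $\MUL(N)$, in which
the parent of a path is obtained by deleting its last edge~\cite{hm}. A path
ending in $v$ is a \emph{copy} of $v$. Select one copy of each taxon, take the
smallest subtree of $\MUL(N)$ containing these copies, and suppress its vertices
of in-degree and out-degree one. The trees arising in this way are
\emph{parentally displayed} by $N$. As with the certificates
in~\cite{fischer}, such a tree is specified together with its selection of
copies.

\begin{probl}[PPS]
Given $N$ and $C$, find a tree $T$ parentally displayed by $N$ and an extension
$C'$ of $C$ to $V(T)$ that minimize $\score(T,C')$. The minimum is denoted by
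$\OPT(N,C)$.
\end{probl}

In a simplex network, selecting one copy of each taxon is the same as retaining
one parent of each reticulation. Hence, the PPS and the SPS coincide on simplex
networks.

From now on $N$ is binary and semi-simplex. Then the graphs $N[r]$, for
reticulations $r$, are disjoint trees. Deleting them leaves a tree $B$, the
\emph{top tree}, which contains both parents of every reticulation. We obtain
$\MUL(N)$ from $B$ by attaching a copy of $N[r]$ to each parent of each
reticulation $r$. In particular, every taxon has at most two copies. There are
at most $n$ reticulations, so $N$ and $\MUL(N)$ have $O(n)$ vertices.

We call a labelling $f:V(\MUL(N))\to S_p$ \emph{admissible} if every taxon $x$
has at least one copy in state $C(x)$, and we write $\score(f)$ for its number
of changes. Admissible labellings play the role of the lineage functions
of~\cite{ijs}.

\begin{lem}\label{lem:label}
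Solutions to the PPS and admissible labellings can be converted into each other
in polynomial time without increasing the score.
\end{lem}
\begin{proof}
Let $(T,C')$ be a solution and regard $V(T)$ as a subset of $V(\MUL(N))$. Give
each vertex of $\MUL(N)$ the state of its nearest ancestor in $V(T)$, itself
included, or the state of the root of $T$ if there is no such ancestor. This
labelling is admissible. Only an edge entering a non-root vertex $v$ of $T$ can
be a change, and it is one exactly if the edge of $T$ entering $v$ is.

Conversely, let $f$ be admissible. Select for each taxon $x$ a copy in state
$C(x)$, let $T$ be the resulting tree and let $C'$ be the restriction of $f$ to
$V(T)$. The edges of $T$ correspond to edge-disjoint paths of $\MUL(N)$, and a
path whose ends have different states contains a change.
\end{proof}

We therefore work with admissible labellings throughout. Replacing all states
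outside $C(\Gamma)$ by one state in $C(\Gamma)$ creates no change, so we may
assume $p<n$. We will compare the PPS with the following problem.

\begin{probl}[Minimum 2SAT-Deletion]
Given a list $\Phi$ of clauses, each a disjunction of two literals, find a truth
assignment that falsifies as few clauses as possible. The minimum is denoted by
$\OPT(\Phi)$.
\end{probl}

We allow repeated clauses and clauses $a\vee a$. This does not affect
approximability, because any clause $a\vee b$ can be replaced by $a\vee z$ and
$\neg z\vee b$ for a new variable $z$. We use two published results.

\begin{prop}\label{prop:known}
\leavevmode
\begin{enumerate}[(i)]
\item \textup{(Chleb\'ik and Chleb\'ikov\'a~\cite{cc}.)} It is NP-hard to
approximate Minimum 2SAT-Deletion within any constant factor smaller than
$8\sqrt5-15\approx2.88854$.
\item \textup{(Agarwal et al.~\cite[Theorem~3.1]{acmm}.)} Minimum 2SAT-Deletion
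on $\nu$ variables has a randomized polynomial-time
$O(\sqrt{\log\nu})$-approximation algorithm.
\end{enumerate}
\end{prop}

\section{A review of the propagation rules for binary, tree-child phylogenetic
networks}\label{sec:review}
This section indicates where the argument for $(\ast)$ breaks down. It relies on
our reading of Algorithms~2, 3 and~5 in~\cite{frohn}. Nothing in later sections
depends on it.

On a simplex network these algorithms pass sets of states from the leaves to the
root. Suppose that the child of a reticulation carries the set $A$ and that the
two siblings of the reticulation carry $A'$ and $A''$. In case of a \emph{tie},
$|A\cap A'|=|A\cap A''|$, both reticulation edges are kept and the parents
receive $A\cup A'$ and $A\cup A''$. At the root one state is chosen. It is
handed down along tree edges for as long as it belongs to the sets it meets.
Undecided reticulation edges are chosen last.

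Now consider a ladder. Its root $\rho$ starts two directed paths
\[
\rho,u_{2q},\dots,u_1,y\qquad\text{and}\qquad\rho,v_{2q},\dots,v_1,y'.
\]
For each $i$, the vertices $u_i$ and $v_i$ are the parents of a reticulation
with leaf child $x_i$. Let $C(y)=C(y')=0$ and $C(x_i)=i\bmod2$. This network is
binary, simplex and tree-child. Give state $0$ to $\rho$ and all $u_i$, give
state $1$ to all $v_i$, and attach each $x_i$ to the side with its own state.
Only the first and the last edge of the second path are changes, so the optimum
is at most two.

The rules, however, find a tie at the lowest reticulation and assign $\{0,1\}$
to $u_1$ and $v_1$. By induction they find a tie at every reticulation and
assign $\{0,1\}$ to all $u_i$ and $v_i$. All these vertices then receive the
state chosen at the root. Since $q$ of the leaves $x_i$ have the other state,
the returned score is at least $q$. The ratio is thus at least $5/2$ for $q=5$,
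that is, on twelve taxa, and it grows without bound.

The step affected in~\cite{frohn} is Lemma~1, which is taken from the analysis
in~\cite{fk} and supports Claim~2 in the proof of Proposition~5 there. That
lemma accounts for each reticulation separately, whereas on the ladder the same
two changes pay for all reticulations together. We now show that no other
polynomial-time algorithm can restore the factor two unless
$\mathrm{P}=\mathrm{NP}$.

\section{The approximability of the parental parsimony problem on binary,
semi-simplex, tree-child phylogenetic networks}\label{sec:main}
We give one reduction in each direction and then combine them.

\subsection{From formulas to binary, simplex, tree-child phylogenetic networks}
Let $\Phi$ consist of the clauses $\ell_{2j-1}\vee\ell_{2j}$ for $j=1,\dots,m$.
We call the indices $1,\dots,2m$ \emph{occurrences}. A \emph{test} is a triple
of one of two kinds:
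\begin{itemize}
\item a \emph{clause test} $(2j-1,2j,1)$ for each $j\in\{1,\dots,m\}$;
\item a \emph{conflict test} $(i,i',0)$ for each pair $i<i'$ such that $\ell_i$
is the negation of $\ell_{i'}$.
\end{itemize}
For an integer $M\geq1$ we construct a network $N_M$ and a binary character
$C_M$. Start with any rooted binary tree with leaves $y_1,\dots,y_{2m}$, all in
state $1$. Then perform $M$ \emph{rounds}. In each round do the following once
for every test $(i,i',s)$:
\begin{enumerate}[(i)]
\item subdivide the edges currently entering $y_i$ and $y_{i'}$, each by one new
vertex;
\item make these two vertices the parents of a new reticulation, whose child is
a new \emph{test leaf} in state $s$.
\end{enumerate}
The network $N_M$ is binary and simplex and has $O(Mm^2)$ vertices. It is
tree-child, because every non-leaf vertex of the subdivided tree has a child in
that tree, and every reticulation has a leaf child.

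The vertices inserted above $y_i$ in round $h$ form a directed path, which is
non-empty because $i$ lies in a clause test. In $\MUL(N_M)$, a copy of a
reticulation and a copy of its test leaf hang from each vertex of this path. Let
$H_{i,h}$ be the subtree formed by the path and these copies. The trees
$H_{i,h}$ are pairwise disjoint, and
\begin{equation}\label{eq:copies}
\text{the two copies of the leaf for test $(i,i',s)$ in round $h$ lie in
$H_{i,h}$ and $H_{i',h}$.}
\end{equation}

\begin{prop}\label{prop:hard}
We have $\OPT(N_M,C_M)\leq M\cdot\OPT(\Phi)+2m$. Conversely, from an admissible
labelling $f$ we can compute in polynomial time an assignment that falsifies at
most $\score(f)/M$ clauses of $\Phi$.
\end{prop}
\begin{proof}
Take an optimal assignment for $\Phi$. Label the internal vertices of the
starting tree by $0$, the leaves $y_i$ by $1$, and all vertices of
$H_{i,1},\dots,H_{i,M}$ by the truth value of $\ell_i$. This labelling has $2m$
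changes, one on the subdivided edge above each $y_i$. One of two complementary
literals is false, and a satisfied clause has a true literal. Hence,
by~\eqref{eq:copies}, the only taxa without a copy in the required state are the
$M\cdot\OPT(\Phi)$ test leaves of falsified clauses. Relabelling one copy of each
of them adds one change per leaf and makes the labelling admissible.

Conversely, let $f$ be admissible. Choose a round $h$ such that the trees
$H_{1,h},\dots,H_{2m,h}$ together contain at most $\score(f)/M$ changes. Discard
clause $j$ if $H_{2j-1,h}$ or $H_{2j,h}$ contains a change. At most
$\score(f)/M$ clauses are discarded. For each occurrence $i$ in a remaining
clause, $f$ takes a single value $b_i$ on $H_{i,h}$. By~\eqref{eq:copies} and
admissibility, we have $s\in\{b_i,b_{i'}\}$ for every test $(i,i',s)$ on two
remaining occurrences. By the conflict tests, no two of the remaining literals
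$\ell_i$ with $b_i=1$ are complementary, so we can make all of them true. By the
clause tests, this satisfies every remaining clause.
\end{proof}

\subsection{From binary, semi-simplex phylogenetic networks to formulas}
Let $N$ be any binary, semi-simplex network and let $C$ be any character. Since
a taxon has at most two copies, admissibility is expressed by clauses with two
literals. Introduce a variable $z_v^s$, read as ``$v$ has state $s$'', for each
vertex $v$ of $\MUL(N)$ and each $s\in S_p$. Let $\Psi$ consist of the clauses
\begin{align}
&\neg z_v^s\vee\neg z_v^t
 &&\text{for each vertex $v$ and all states $s<t$},\label{cl:one}\\
&z_{x'}^{C(x)}\vee z_{x''}^{C(x)}
 &&\text{for each taxon $x$ with set of copies $\{x',x''\}$},\label{cl:taxon}\\
&z_u^s\vee\neg z_v^s
 &&\text{for each edge $(u,v)$ of $\MUL(N)$ and each state $s$}.\label{cl:edge}
\end{align}
Here $x'=x''$ if $x$ has only one copy. Each clause of type~\eqref{cl:one}
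or~\eqref{cl:taxon} is repeated $W$ times, where $W$ is the number of edges of
$\MUL(N)$. Thus $\Psi$ has polynomial size and $O(n^2)$ variables.

\begin{prop}\label{prop:easy}
We have $\OPT(\Psi)\leq\OPT(N,C)$. Conversely, from an assignment that falsifies
$k$ clauses of $\Psi$ we can compute in polynomial time an admissible labelling
of score at most $k$.
\end{prop}
\begin{proof}
Given an admissible labelling $f$, let $z_v^s$ be true exactly if $f(v)=s$. All
clauses~\eqref{cl:one} and~\eqref{cl:taxon} hold. A clause~\eqref{cl:edge} fails
exactly if $f(v)=s\neq f(u)$, so $\score(f)$ clauses fail.

Conversely, consider an assignment that falsifies $k$ clauses. If $k\geq W$,
then any admissible labelling will do. Otherwise all clauses~\eqref{cl:one}
and~\eqref{cl:taxon} hold, and we define $f$ from the root downwards. If some
$z_v^s$ is true, then $s$ is unique by~\eqref{cl:one} and we set $f(v)=s$. If
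none is, then $v$ inherits the state of its parent, or gets an arbitrary state
if it is the root. By~\eqref{cl:taxon}, $f$ is admissible. Let $(u,v)$ be a
change and let $s=f(v)$. Then $z_v^s$ is true because $v$ did not inherit its
state, and $z_u^s$ is false because $f(u)\neq s$. Hence, each change has its own
falsified clause~\eqref{cl:edge}.
\end{proof}

\subsection{Consequences for the approximation factor}
\begin{thm}\label{thm:equiv}
Let $\alpha\geq1$ be rational. If one of the following problems has a
polynomial-time $\alpha$-approximation algorithm, then all of them do:
\begin{enumerate}[(a)]
\item Minimum 2SAT-Deletion;
\item the PPS on binary, semi-simplex networks and arbitrary characters;
\item the PPS, or equivalently the SPS, on binary, simplex, tree-child networks
and binary characters.
\end{enumerate}
\end{thm}
\begin{proof}
An algorithm for (a) gives one for (b) by Proposition~\ref{prop:easy} and
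Lemma~\ref{lem:label}. Problem (c) is a special case of (b). Finally, suppose
that we have an algorithm for (c), and write $\alpha=a/b$ with positive integers
$a,b$. Given $\Phi$ with $m$ clauses, run the algorithm on $(N_M,C_M)$ for
$M=2am+1$. Lemma~\ref{lem:label} and Proposition~\ref{prop:hard} yield an
assignment that falsifies $k$ clauses, where
\[
bk\;\leq\;\frac{a\,(M\cdot\OPT(\Phi)+2m)}{M}\;<\;a\cdot\OPT(\Phi)+1 .
\]
Since $bk$ and $a\cdot\OPT(\Phi)$ are integers, $k\leq\alpha\cdot\OPT(\Phi)$.
\end{proof}

\begin{thm}\label{thm:main}
Consider the PPS on binary, semi-simplex, tree-child networks, where $p\geq1$ is
either fixed or part of the input.
\begin{enumerate}[(i)]
\item For rational $\alpha$ with $1\leq\alpha<8\sqrt5-15$, a polynomial-time
$\alpha$-approximation algorithm exists if and only if $\mathrm{P}=\mathrm{NP}$.
In particular, $(\ast)$ is equivalent to $\mathrm{P}=\mathrm{NP}$.
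\item There is a randomized polynomial-time $O(\sqrt{\log n})$-approximation
algorithm.
\end{enumerate}
\end{thm}
\begin{proof}
The problem contains problem (c) of Theorem~\ref{thm:equiv} and is contained in
problem (b). So it has an $\alpha$-approximation exactly if Minimum
2SAT-Deletion does. By Proposition~\ref{prop:known}(i) this implies
$\mathrm{P}=\mathrm{NP}$. Conversely, if $\mathrm{P}=\mathrm{NP}$, then Minimum
2SAT-Deletion can be solved exactly in polynomial time. For (ii), apply
Proposition~\ref{prop:known}(ii) to $\Psi$, which has $O(n^2)$ variables, and
convert the assignment by Proposition~\ref{prop:easy} and Lemma~\ref{lem:label}.
\end{proof}

Problem (c) is also a special case of the SPS on binary, tree-child networks, so
the lower bound applies to the problem studied in~\cite{fk}. Moreover, any
stronger constant lower bound for Minimum 2SAT-Deletion transfers through
Theorem~\ref{thm:equiv}. Under the Unique Games Conjecture every constant factor
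is NP-hard for that problem~\cite{ckkrs}, and a recent preprint~\cite{openai}
states the same without the conjecture. Granting that preprint, neither the PPS
nor the SPS has any constant-factor approximation on our networks unless
$\mathrm{P}=\mathrm{NP}$. Theorem~\ref{thm:main} does not depend on it.

\section{A constant-factor approximation algorithm for networks with short
chains}\label{sec:chains}
A \emph{chain} is a directed path all of whose vertices are parents of
reticulations. Both the ladder and the networks $N_M$ have long chains. If
chains are short, then a constant factor is attained in two steps.
\begin{enumerate}
\item Compute a labelling $g$ of the top tree $B$ that agrees with $C$ on the
taxa in $B$ and has the fewest changes.
\item Return an admissible labelling of minimum score among those that agree
with $g$ on $B$.
\end{enumerate}
Both steps are instances of Sankoff's dynamic program~\cite{sankoff}. Indeed,
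the second step splits into one problem for each reticulation $r$, say with
parents $u$ and $v$. Label each vertex of $N[r]$ by the ordered pair of states
of its two copies. The pair at a leaf $x$ must contain $C(x)$, an edge costs the
number of coordinates in which its ends differ, and the pair at $r$ is charged
in the same way against $(g(u),g(v))$. There are $(p+1)^2$ labels, so the
running time is polynomial.

\begin{prop}\label{prop:chains}
Let $N$ be binary, semi-simplex and tree-child, and suppose that every chain has
at most $L$ vertices. Then the labelling returned has score at most
$(4L+1)\OPT(N,C)$.
\end{prop}
\begin{proof}
Since $N$ is tree-child, a parent of a reticulation has exactly one reticulation
child and one child in $B$. Every other vertex of $B$ is a taxon or has two
children in $B$. Let $f$ be an optimal admissible labelling. A taxon in $B$ has
only one copy, so $f$ agrees with $C$ on the leaves of $B$. Hence, $g$ has no
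more changes in $B$ than $f$.

Let $D$ be the set of vertices of $B$ on which $f$ and $g$ differ. It contains
no leaf. Let $F$ be the set of edges $(u,v)$ of $B$ with $u\in D$ and
$v\notin D$. Each edge in $F$ is a change of $f$ or of $g$, so
$|F|\leq2\OPT(N,C)$. Let $D_2$ be the set of vertices in $D$ with two children
in $B$. Exactly $|D|+|D_2|$ edges of $B$ start in $D$, and at most $|D|$ of them
end in $D$. Thus $|D_2|\leq|F|$.

Starting from a vertex in $D\setminus D_2$, walk down in $B$ until a vertex of
$D_2$ or an edge of $F$ is reached. The starting vertices leading to the same
vertex or edge form a chain. Therefore
\[
|D\setminus D_2|\;\leq\;L\,(|D_2|+|F|)\;\leq\;4L\cdot\OPT(N,C).
\]
Now overwrite $f$ by $g$ on $B$. The labelling stays admissible and the number
of changes inside $B$ does not grow. The only other edges affected lead from a
vertex of $D\setminus D_2$ to a copy of a reticulation, one for each such
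vertex. We obtain a candidate for the second step whose score is at most
$(4L+1)\OPT(N,C)$.
\end{proof}

\section{Conclusion and future research}\label{sec:conclusion}
The PPS on binary, semi-simplex, tree-child networks admits the same constant
approximation factors as Minimum 2SAT-Deletion. The factor two stated
in~\cite{frohn} is therefore unattainable in polynomial time unless
$\mathrm{P}=\mathrm{NP}$. Forbidding shortcuts does not help: the two parents of
a reticulation in $N_M$ are incomparable, so these networks are already normal.
Our results concern worst-case guarantees. They do not bear on the use of the
propagation rules as a heuristic, or as a source of feasible solutions in the
branch-and-bound method of~\cite{frohn}.

Two questions remain. First, we do not know the best factor for chains of at
most $L$ vertices, and in particular whether the linear dependence in
Proposition~\ref{prop:chains} can be made logarithmic. Secondly,
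Proposition~\ref{prop:easy} allows any exact solver for weighted MAX-2SAT to
solve the PPS on binary, semi-simplex networks. It would be useful to compare
this approach experimentally with integer programming.

\end{document}
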